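\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[top=3cm,bottom=3cm,right=3cm,left=2.5cm]{geometry}

\newtheorem{thm}{\bf Theorem}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{rem}[thm]{\bf Remark}

\def\Ac{{\mathcal A}}
\def\Pc{{\mathcal P}}
\def\Lc{{\mathcal L}}
\def\Rb{{\mathbb R}}
\def\Eb{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inv}{inv}

\begin{document}

\title{Sharp rates for approximating conditional Kendall's tau\\
with discretized conditioning events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Derumigny, Fermanian and Min proposed to study conditional dependence through
Kendall's taus given finitely many events, possibly selected by a decision tree.
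We determine how well these quantities can reproduce the pointwise conditional
Kendall's tau of two variables. We assume that the conditional margins are
continuous and do not depend on the covariates, and we allow the best Borel
partition into $m$ events. The worst-case mean error is then of exact order
$(\log\log m)^2/\log m$, whereas it is at most $1/m$ for Spearman's rho. The rate
is the same as for the whole conditional copula in the uniform norm. The lower
bound is built on random ternary nets. When the copula densities have $s$
uniformly bounded derivatives, the exact order is $(\log m)^{-1-s}$. When they are
Lipschitz functions, in $L^1$, of $q$ covariates in the unit cube, it is
$m^{-2/(q+1)}$, and this rate occurs even if Kendall's tau depends on one covariate
only. We deduce lower bounds for the corresponding estimator, for any rule that
selects the events from an independent sample.
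\end{abstract}

\medskip

{\bf MSC 2020:} Primary: 62H20, 62H05; Secondary: 62G20, 41A46, 11K38.

\section{Introduction}

A basic question in copula modelling is whether the dependence between two
variables changes with some covariates. It can be asked pointwise, given the exact
value of the covariates \cite{GVO2011}. However, the corresponding kernel
estimators \cite{DF2019} deteriorate quickly when the covariates are numerous. An
alternative is to condition on events of positive probability \cite{DF2017}.
Derumigny, Fermanian and Min \cite{DFM} summarize the dependence given each of $m$
events by Kendall's tau, test whether these $m$ numbers are equal, and build the
events with a decision tree. They also show that, for a given finite family of
events, this equality neither implies nor follows from the constancy of the
pointwise Kendall's tau. One may still hope that the two descriptions get close
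when the events are numerous and well chosen. We determine how fast this happens.

\medskip

Consider two conditioned variables $X_1,X_2$ and a vector of covariates
$Z\in\Rb^q$. Denote by $C_z$ the copula of $(X_1,X_2)$ given $Z=z$, and by
$\tau(z)$ its Kendall's tau. An \emph{event} will be a Borel set $A\subset\Rb^q$
with $p_A:=\Pb(Z\in A)>0$. The copula and Kendall's tau of $(X_1,X_2)$ given
$Z\in A$ are denoted by $C_A$ and $\tau_A$. In the notation of \cite{DFM}, $Z$ is
${\bf X}_J$ and $\tau_A$ is $\tau_{1,2|{\bf X}_J\in A}$. Except in
Remark~\ref{rem:margins}, we assume
\begin{equation}
\text{$X_1$ and $X_2$ have continuous laws, and each of them is independent of $Z$.}
\tag{M}
\end{equation}
The covariates then act on the copula only. This holds, for instance, after each
variable has been transformed by its continuous conditional distribution function,
as in a vine. Under (M), we may take $X_1$ and $X_2$ uniform on $[0,1]$. We fix a
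measurable version of $z\mapsto C_z$, and we have $C_A=\Eb[C_Z\,|\,Z\in A]$.

\medskip

For a Borel partition $\Ac$ of $\Rb^q$, let $\Ac(z)$ be the cell that contains $z$.
Given the law $P$ of $(X_1,X_2,Z)$, or a class $\Pc$ of such laws, set
\begin{equation*}
e_m(P):=\inf_{|\Ac|\le m}\Eb\big|\tau_{\Ac(Z)}-\tau(Z)\big|,\qquad
e_m(\Pc):=\sup_{P\in\Pc}e_m(P).
\end{equation*}
The partition may depend on $P$, and its cells may have any shape. A lower bound on
$e_m$ therefore applies to every way of choosing the events, with any amount of
data. Let $\Pc_{\rm all}$ be the class of all laws that satisfy (M), with any
number of covariates. Our main result is
\begin{equation}\label{eq:main}
e_m(\Pc_{\rm all})\asymp r(m),\qquad r(x):=\frac{(\log\log x)^2}{\log x}\quad(x\ge3).
\end{equation}
Here $a\lesssim b$ means that $a/b$ is bounded, and $a\asymp b$ that
$a\lesssim b\lesssim a$. Equivalently, the logarithm of the number of events that
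guarantees a small error $\eps$ is of order $\eps^{-1}\log^2(1/\eps)$.

\medskip

This slow rate is not a general feature of discretization. Spearman's rho,
$\rho(C)=12\int C(u,v)\,du\,dv-3$, is affine in $C$, so $\rho(C_A)$ is the average
of $\rho(C_Z)$ over $A$. Cutting $[-1,1]$ into $m$ equal intervals and taking their
preimages by $z\mapsto\rho(C_z)$ gives a mean error at most $1/m$, for every $q$.
Kendall's tau is quadratic in $C$, and it does not suffice to group the values of
$z$ that have the same $\tau(z)$. In the worst case, one needs as fine a partition,
in order of magnitude, as for the whole function $C_z$.

\begin{rem}\label{rem:margins}
Without any assumption on the margins, the worst-case error does not decrease with
$m$. Let $Z$ and $U$ be independent and uniform on $[0,1]$, and set $X_1=Z+\eta U$,
$X_2=-Z+\eta U$ with $\eta>0$. Then $\tau(z)=1$. Two observations whose covariates
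differ by more than $\eta$ are discordant, so $\tau_A\le-1+4\eta/p_A$ for every
event $A$. Hence $e_m(P)\ge2-4\eta m$, and $\eta$ is arbitrary.
\end{rem}

It is known that Kendall's tau of an averaged copula may differ from the average of
the Kendall's taus, contrary to Spearman's rho. See Gijbels et al.\ \cite{GVO2015},
Spanhel and Kurz \cite[Properties 9 and 10]{SK}, and \cite[Remark 1]{DFM}. These
observations concern given events, and we know of no earlier bound that holds for
the best choice of events. Technically, the closest work is that of Wei and Yi
\cite{WY} on approximate range counting. They show that, apart from the cost of
storing coordinates, of order $\eps^{-1}\log^2(1/\eps)$ bits are necessary and
sufficient to record within $\eps$ the proportion of a planar point set in every
rectangle. The upper bound in \eqref{eq:main} is essentially their upper bound,
applied to copulas. Their lower bound uses binary nets. It does not imply ours,
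since copulas that are far apart may have the same Kendall's tau as all their
mixtures. Our main contribution is a family of copulas, of the largest possible
logarithmic size up to a constant, whose Kendall's tau is almost entirely lost in
any mixture that is not very concentrated.

\medskip

Section~\ref{sec:general} is devoted to \eqref{eq:main}. In
Section~\ref{sec:smooth}, we find the exact rates under two kinds of smoothness.
Section~\ref{sec:boxes} draws the consequences for tests and for data-driven boxes.
The proofs are gathered in the appendix.

\section{Optimal events for arbitrary conditional copulas}\label{sec:general}

For two copulas $C$ and $C'$, let $(U,V)\sim C$ and $(U',V')\sim C'$ be
independent. Their concordance function is
\begin{equation*}
Q(C,C'):=\Eb\big[\sgn(U-U')\sgn(V-V')\big]=4\int C\,dC'-1,
\end{equation*}
see \cite[Section 5.1]{Nelsen}. It is symmetric and affine in each argument, and
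$\tau(C)=Q(C,C)$. Changing one argument at a time gives
\begin{equation}\label{eq:lip}
|\tau(C)-\tau(C')|\le8\|C-C'\|_\infty .
\end{equation}
Denote by $\Eb_A$ the expectation when $Z$ and $Z'$ are drawn independently from
the law of the covariates given $A$. Under (M),
\begin{equation}\label{eq:mix}
\tau_A=\Eb_A\,Q(C_Z,C_{Z'})=\Eb_A\,\tau(Z)-\frac12\,\Eb_A\,D(C_Z,C_{Z'}),
\end{equation}
where $D(C,C'):=\tau(C)+\tau(C')-2Q(C,C')=4\int(C-C')\,d(C-C')$.

\begin{rem}
If $C\le C'$ pointwise, then $\tau(C)\le Q(C,C')\le\tau(C')$. Thus, when all the
$C_z$ belong to one ordered family, such as the Gaussian or the Clayton family, the
level sets of $\tau(\cdot)$ give $e_m(P)\le2/m$. The slow rates below cannot be seen
in such models.
\end{rem}

We begin with an elementary example. It misses the factor $(\log\log m)^2$, but its
constants are explicit.

\begin{prop}\label{prop:simple}
For every integer $k\ge1$, there is a law $P\in\Pc_{\rm all}$, with $k$ binary
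covariates and a constant function $\tau(\cdot)$, such that
$e_m(P)\ge(k-2\log m)/(4k^2)$ for every $m\ge1$.
\end{prop}

With $k=125$, a mean error of $10^{-3}$ requires more than $3\cdot10^{13}$ events.
For Spearman's rho, one thousand events always suffice.

\medskip

The sharp lower bound follows from a stronger statement: a jump of the pointwise
Kendall's tau can be hidden from all events at once, except very unlikely ones.

\begin{thm}\label{thm:lower}
For every $\delta\in(0,1)$, there is $\gamma_\delta>0$ with the following property.
For every $\nu\in(0,1/3]$, there are a number $\eps\ge\gamma_\delta\,r(1/\nu)$ and a
law satisfying (M), with a bounded joint density and a single covariate that is
uniform on $[0,1]$, such that
\begin{equation*}
\tau(z)=\begin{cases}\eps&\text{if }z\le1/2,\\-\eps&\text{if }z>1/2,\end{cases}
\qquad\text{and}\qquad |\tau_A|\le\delta\eps\ \text{ for every event $A$ with }p_A\ge\nu.
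\end{equation*}
The same statement holds with $\tau(z)=\eps$ for all $z$.
\end{thm}

The law depends on $\nu$ and $\delta$, and we have not tried to optimize
$\gamma_\delta$. The idea of the construction is the following. A copula is
supported by $K=3^L$ small squares. Their positions are determined by $N=LK/3$
permutations of three symbols, one for each triadic rectangle of area $3/K$.
Kendall's tau is exactly $K^{-2}$ times a sum of $N$ scores, one per permutation.
The three cyclic shifts have scores $6$, $-2$ and $-2$. Their mean score is
positive, although the average of their permutation matrices is constant. Random
cyclic shifts therefore produce a Kendall's tau of order
$N/K^2\asymp(\log N)^2/N$, while the average copula is the independence copula.
Conditioning on $A$ restores a fixed fraction of this Kendall's tau only if
$\log(1/p_A)$ is at least of order $N$. Binary nets would not do here, since the two
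permutations of two symbols have opposite scores.

\medskip

The matching upper bound controls the whole copula.

\begin{thm}\label{thm:upper}
There is an absolute constant $\Gamma$ such that, for every $P\in\Pc_{\rm all}$ and
$m\ge3$, some Borel partition into at most $m$ cells has the following property.
Whenever an event $A$ and a point $z$ lie in the same cell,
\begin{equation*}
|\tau_A-\tau(z)|\le8\|C_A-C_z\|_\infty\le\Gamma\,r(m).
\end{equation*}
\end{thm}

Apply Theorem~\ref{thm:lower} with $\delta=1/2$ and $\nu=m^{-2}$. In any family of
$m$ events, those with $p_A<\nu$ cover a probability at most $1/m$. Hence, with
probability at least $1-1/m$, every event $A$ of the family that contains $Z$
satisfies $|\tau_A-\tau(Z)|\ge\eps/2$. This does not require the events to be
disjoint, so the overlapping families allowed in \cite{DFM} are covered too. Since
$r(m^2)\asymp r(m)$, we obtain \eqref{eq:main}.

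\begin{cor}\label{cor:main}
For $m\ge3$, $e_m(\Pc_{\rm all})\asymp(\log\log m)^2/\log m$, with absolute
constants. The order is unchanged if one considers only laws with a single covariate
and a constant pointwise Kendall's tau. It is also unchanged if
$|\tau_{\Ac(Z)}-\tau(Z)|$ is replaced by $\|C_{\Ac(Z)}-C_Z\|_\infty$.
\end{cor}

\begin{rem}
Suppose there are $p>2$ conditioned variables, each with a continuous law and
independent of $Z$, and take the largest error over all pairs. The rate is still
$r(m)$, with constants depending on $p$. For the upper bound, use the common
refinement of $p(p-1)/2$ partitions with at most $m^{2/(p(p-1))}$ cells each. For
the lower bound, add independent uniform variables.
\end{rem}

\section{Optimal events for smooth models}\label{sec:smooth}

The copulas of Theorem~\ref{thm:lower} are irregular, and so is the map
$z\mapsto C_z$. We now remove each of these features in turn.

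\medskip

Fix an integer $s\ge1$ and a number $B>1$. Let $\Pc_s$ be the class of laws in
$\Pc_{\rm all}$ for which every $C_z$ has a density $c_z$ whose partial derivatives
of orders $0,\dots,s$ are continuous and bounded by $B$ on $[0,1]^2$. No finite
degree of smoothness gives a polynomial rate.

\begin{thm}\label{thm:smooth}
For $m\ge3$, $e_m(\Pc_s)\asymp(\log m)^{-1-s}$, with constants depending on $s$ and
$B$. The lower bound holds for laws with a single covariate and a constant pointwise
Kendall's tau.
\end{thm}

Next, fix $q\ge1$ and $B>0$. Let $\Lc_q$ be the class of laws in $\Pc_{\rm all}$ for
which $Z\in[0,1]^q$ and the copulas $C_z$ have densities that satisfy
\begin{equation*}
\int_{[0,1]^2}|c_z-c_{z'}|\le B\,|z-z'|_\infty,\qquad z,z'\in[0,1]^q.
\end{equation*}

\begin{thm}\label{thm:lipschitz}
For $m\ge1$, $e_m(\Lc_q)\asymp m^{-2/(q+1)}$, with constants depending on $q$ and
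$B$. A single law gives the lower bound for all $m$. Under this law, $Z$ is uniform
on $[0,1]^q$, the joint density is infinitely differentiable, and $\tau(z)$ is an
affine function of $z_1$ alone.
\end{thm}

Discretization thus suffers from a curse of dimension, even with optimal events. In
the last example, it is caused by $q-1$ covariates that influence neither the
margins nor the pointwise Kendall's tau.

\section{Consequences for tests and data-driven boxes}\label{sec:boxes}

The tests of \cite{DFM} concern the equality of the $\tau_A$ over a family of
events, and our results do not affect their validity. They limit what such tests can
reveal about $\tau(\cdot)$. Say that a law has a \emph{gap} $\eps$ if, for some $t$,
both $\{\tau(Z)\ge t+\eps\}$ and $\{\tau(Z)\le t-\eps\}$ have probability at least
$1/4$.

\begin{cor}\label{cor:gap}
Let $0<\nu\le1/12$.
\begin{enumerate}
\item[(i)] There is an absolute constant $\Gamma'$ such that every law in
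$\Pc_{\rm all}$ with a gap $\eps\ge\Gamma'r(1/\nu)$ has two events of probability at
least $\nu$ whose Kendall's taus differ by at least $\eps$.
\item[(ii)] For every $\delta\in(0,1)$, some law in $\Pc_{\rm all}$ has a gap
$\eps\ge\gamma_\delta r(1/\nu)$, while the Kendall's taus of any two events of
probability at least $\nu$ differ by at most $2\delta\eps$.
\end{enumerate}
\end{cor}

In the tree algorithm of \cite{DFM}, $\nu$ corresponds to the parameter
\texttt{minSize}, and a split is kept only if the two Kendall's taus differ by
\texttt{minCut} or more. Under the law in (ii), the population version of this
algorithm stops at the root as soon as $\texttt{minCut}>2\delta\eps$, although
$\tau(\cdot)$ jumps by $2\eps$ at the median of the only covariate. Allowing
arbitrary Borel splits would not change this.

\medskip

Finally, consider $n$ i.i.d.\ observations and a finite Borel partition $\Ac$. For a
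cell $A$, let $\hat\tau_A$ be the usual empirical Kendall's tau of the observations
whose covariates lie in $A$, as in \cite{DFM}. Set $\hat\tau_A=0$ if there are fewer
than two of them. With $Z$ independent of the sample, define
\begin{equation*}
R_n(\Pc):=\sup_{P\in\Pc}\ \inf_{\Ac}\ \Eb\big|\hat\tau_{\Ac(Z)}-\tau(Z)\big|,
\end{equation*}
where the number of cells is now free.

\begin{prop}\label{prop:risk}
When $n$ tends to infinity, with $s$, $q$ and $B$ fixed,
\begin{equation*}
R_n(\Pc_{\rm all})\asymp\frac{(\log\log n)^2}{\log n},\qquad
R_n(\Pc_s)\asymp(\log n)^{-1-s},\qquad
R_n(\Lc_q)\asymp n^{-2/(q+5)}.
\end{equation*}
\end{prop}

By conditioning, the lower bounds apply to any partition computed from an
independent sample, of any size. This includes the sample splitting used in
\cite{DFM}. They are bounds for this estimator, not for all estimators of
$\tau(\cdot)$. The upper bounds use partitions that depend on the true law, and we
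do not claim that an algorithm finds them.

\section{Conclusion}

When the margins do not depend on the covariates, Kendall's taus given $m$ well
chosen events converge to the pointwise Kendall's tau. We have found the exact
worst-case rate in three classes of models. The rate is logarithmic without
regularity in the covariates, and it deteriorates with their number under a
Lipschitz condition. Since the events were optimal, a better splitting rule cannot
improve these rates.

\medskip

Changing the dependence measure does improve them. Spearman's rho is mentioned in
\cite{DFM} as a possible alternative. Under (M), its approximation error with the
best $m$ events is at most $1/m$ in every model. This is a reason to prefer it when
the values in the leaves of a tree are meant to describe pointwise dependence.

\appendix

\section{Proofs}

\subsection{Preliminaries}

We use the bounded differences inequality \cite{McD} in its exponential form. If $Y$
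is a function of $k$ independent variables, and changing one of them changes $Y$ by
at most $\Delta$, then
\begin{equation}\label{eq:mcd}
\Eb\,e^{\lambda(Y-\Eb Y)}\le e^{\lambda^2k\Delta^2/8},\qquad\lambda\in\Rb.
\end{equation}
The next lemma is a standard change of measure.

\begin{lem}\label{lem:change}
Let $Y$ be bounded, with $\Eb_\mu e^{\lambda Y}\le e^{\lambda^2\sigma^2/2}$ for all
real $\lambda$. If a probability $\mu'$ has a density at most $M$ with respect to
$\mu$, then $(\Eb_{\mu'}Y)^2\le2\sigma^2\log M$.
\end{lem}

\begin{proof}
Set $y=\Eb_{\mu'}Y$. By Jensen's inequality,
$e^{\lambda y}\le\Eb_{\mu'}e^{\lambda Y}\le Me^{\lambda^2\sigma^2/2}$. Take
$\lambda=y/\sigma^2$.
\end{proof}

In particular, let $\theta(Z)$ be uniform on $\{-1,1\}^k$. Apply the lemma to
$Y=\langle v,\theta(Z)\rangle$, for all unit vectors $v$, with $\sigma=1$. This gives
the well-known level-one inequality
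\begin{equation}\label{eq:level1}
|\Eb_A\,\theta(Z)|_2^2\le2\log(1/p_A).
\end{equation}
Throughout, $\Pi(u,v)=uv$ is the independence copula.

\subsection{Proof of Proposition~\ref{prop:simple}}

Let $S_{\pm1}$ be the copula of $(U,\,U\pm1/4\bmod1)$, with $U$ uniform. It is
supported by two increasing segments of masses $1/4$ and $3/4$, and two points are
discordant exactly when they lie on different segments. Hence
$\tau(S_{\pm1})=1-2\cdot3/8=1/4$. Moreover
$S_{1}(u,v)=\min(u,v-1/4)_++\min(u-3/4,v)_+$, so that
\begin{equation*}
\int S_1\,dS_{-1}=\int_0^{1/4}u\,du+\int_{1/4}^1\big\{(u-1/2)_++(u-3/4)_+\big\}\,du=\frac3{16}.
\end{equation*}
Therefore $Q(S_a,S_b)=ab/4$ for $a,b\in\{-1,1\}$.

\medskip

Let $Z$ be uniform on $\{-1,1\}^k$. For $i=1,\dots,k$, the copula $C_z$ puts on
$[(i-1)/k,i/k]^2$ a rescaled copy of $S_{z_i}$, with mass $1/k$. Points in different
squares are concordant, so
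\begin{equation*}
Q(C_z,C_{z'})=1-\frac1k+\frac{\langle z,z'\rangle}{4k^2}.
\end{equation*}
Thus $\tau(\cdot)$ is constant. By \eqref{eq:mix} and \eqref{eq:level1},
\begin{equation*}
\tau(z)-\tau_A=\frac{k-|\Eb_AZ|_2^2}{4k^2}\ge\frac{k-2\log(1/p_A)}{4k^2}.
\end{equation*}
Average over the cells and use $\sum_Ap_A\log(1/p_A)\le\log m$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $L\ge2$, and set
\begin{equation*}
K:=3^L,\qquad N:=L\,3^{L-1},\qquad \eps:=\frac{2N}{3K^2}=\frac{2L^2}{27N}.
\end{equation*}
Note that $N$ is a multiple of $3$. We use words on the alphabet $\{0,1,2\}$,
including the empty word $\emptyset$. The length of a word $\alpha$ is $|\alpha|$.
We write $I_\alpha$ for the triadic interval of length $3^{-|\alpha|}$ whose points
have a ternary expansion starting with $\alpha$. Words of equal length are ordered
lexicographically.

\paragraph{Step 1: the copulas.}
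A \emph{node} is a pair of words $(\alpha,\beta)$ with $|\alpha|+|\beta|=L-1$. There
are $N$ nodes. A \emph{configuration} $\theta$ assigns a permutation
$\theta_{\alpha,\beta}$ of $\{0,1,2\}$ to each node. Given a word $x$ of length $L$,
start from the state $(x,\emptyset)$ and apply $L$ times the move
\begin{equation}\label{eq:move}
(\alpha a,\beta)\longmapsto(\alpha,\beta b),\qquad b=\theta_{\alpha,\beta}(a),
\end{equation}
where $a$ and $b$ are digits. The final state is $(\emptyset,y)$, with $|y|=L$. Call
the $K$ pairs $(x,y)$ so obtained the \emph{points} of $\theta$.

\medskip

After $j$ moves, the state consists of the first $L-j$ digits of $x$ and the first
$j$ digits of $y$. The $j$-th move is a bijection from the pairs of words of lengths
$(L-j+1,j-1)$ onto those of lengths $(L-j,j)$. Hence every pair of words of total
length $L$ is the pair of prefixes of exactly one point. By summation,
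\begin{equation}\label{eq:net}
\text{exactly $3^{L-|\alpha|-|\beta|}$ points have prefixes $(\alpha,\beta)$, whenever $|\alpha|+|\beta|\le L$.}
\end{equation}
In other words, the points form a $(0,L,2)$-net in base $3$. The description of such
nets by one permutation per node is known; see \cite[Theorem 10]{BF}, where their
enumeration is attributed to Xiao.

\medskip

Let $C^\theta$ be the distribution with density $K$ on the squares $I_x\times I_y$,
where $(x,y)$ ranges over the points, and zero elsewhere. By \eqref{eq:net} with
$\alpha=\emptyset$ or $\beta=\emptyset$, it is a copula. It gives mass $3/K$ to
$I_\alpha\times I_\beta$ for every node $(\alpha,\beta)$.

\paragraph{Step 2: Kendall's tau is additive over the nodes.}
Denoting by $\inv$ the number of inversions of a permutation, we claim that
\begin{equation}\label{eq:additive}
\tau(C^\theta)=\frac1{K^2}\sum_{\text{nodes }(\alpha,\beta)}\big(6-4\inv\theta_{\alpha,\beta}\big).
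\end{equation}
Two independent draws in the same square contribute zero on average. So
$K^2\tau(C^\theta)$ is the sum of $\sgn(x-x')\sgn(y-y')$ over the ordered pairs of
distinct points. Group these pairs according to the longest common prefix $\alpha$
of $x,x'$ and the longest common prefix $\beta$ of $y,y'$. By \eqref{eq:net},
$|\alpha|+|\beta|\le L-1$. If $n_{ab}$ points have prefixes $(\alpha a,\beta b)$, the
group $(\alpha,\beta)$ contributes
\begin{equation*}
\sum_{a,a',b,b'}\sgn(a-a')\sgn(b-b')\,n_{ab}\,n_{a'b'} .
\end{equation*}
When $|\alpha|+|\beta|\le L-2$, the $n_{ab}$ are all equal by \eqref{eq:net}, and the
sum vanishes. When $|\alpha|+|\beta|=L-1$, the matrix $(n_{ab})$ is the permutation
matrix of $\theta_{\alpha,\beta}$ by \eqref{eq:move}, and the sum is
$6-4\inv\theta_{\alpha,\beta}$. This proves \eqref{eq:additive}.

\paragraph{Step 3: one node has little effect on the concordance function.}
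Suppose $\theta$ and $\tilde\theta$ differ only at the node $(\alpha,\beta)$. Exactly
three words $x$ use this node in \eqref{eq:move}. They are the same for both
configurations, because the earlier moves coincide. They leave the node in the three
states $(\alpha,\beta b)$, and the later moves coincide too. Thus the change only
rematches three words $x$ with three words $y$, and leaves all the other points
fixed.

\medskip

It follows that $dC^\theta-dC^{\tilde\theta}$ is a difference of two positive
measures of mass $3/K$ on $I_\alpha\times I_\beta$ that have the same margins. So the
function $C^\theta-C^{\tilde\theta}$ vanishes outside this rectangle, and its
absolute value is at most $3/K$ inside. For any configuration $\theta'$, the copula
$C^{\theta'}$ gives mass $3/K$ to the rectangle. Hence
\begin{equation}\label{eq:bd}
\big|Q(C^\theta,C^{\theta'})-Q(C^{\tilde\theta},C^{\theta'})\big|
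=4\,\Big|\int(C^\theta-C^{\tilde\theta})\,dC^{\theta'}\Big|
\le\frac{36}{K^2}=\frac{54\,\eps}{N}=:\Delta .
\end{equation}

\paragraph{Step 4: random configurations.}
Let $G_+$ be the set of the three permutations $a\mapsto j+a\bmod3$, and $G_-$ the set
of the three permutations $a\mapsto j-a\bmod3$. Let $\mu_\pm$ be the uniform law on
the set $G_\pm^N$ of configurations, and $\mu:=(\mu_++\mu_-)/2$.

\medskip

Fix $x$, and draw $\theta$ from $\mu_+$ or from $\mu_-$. The $j$-th move uses a node
with $|\beta|=j-1$. This node is determined by $x$ and by the permutations at the
nodes with $|\beta|<j-1$. Given the latter permutations, the $j$-th digit of $y$ is
uniform. So $y$ is uniform, and $\Eb\,C^\theta=\Pi$. If $\theta$ and $\theta'$ are
independent, each with law $\mu_+$ or $\mu_-$, we get
$\Eb\,Q(C^\theta,C^{\theta'})=Q(\Pi,\Pi)=0$.

\medskip

By \eqref{eq:bd} and the symmetry of $Q$, inequality \eqref{eq:mcd} applies to
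$Q(C^\theta,C^{\theta'})$, as a function of $2N$ independent permutations. Averaging
over the four choices of signs gives
\begin{equation}\label{eq:mgf}
\Eb_{\mu\otimes\mu}\exp\big\{\lambda\,Q(C^\theta,C^{\theta'})\big\}\le\exp\big(\lambda^2N\Delta^2/4\big),\qquad\lambda\in\Rb .
\end{equation}

\paragraph{Step 5: the model.}
The scores $6-4\inv$ are $6,-2,-2$ on $G_+$, and $-6,2,2$ on $G_-$. Let
$\Theta_\pm\subset G_\pm^N$ consist of the configurations that use the permutation of
score $\pm6$ at exactly $N/3$ nodes. By \eqref{eq:additive},
$\tau(C^\theta)=\pm\eps$ on $\Theta_\pm$. Since $N/3$ is the mode of the binomial law
with parameters $N$ and $1/3$,
\begin{equation*}
\mu_+(\Theta_+)=\mu_-(\Theta_-)\ge\frac1{N+1}.
\end{equation*}
Let $Z$ be uniform on $[0,1]$. Cut $[0,1/2]$ into equal intervals indexed by
$\Theta_+$, and $(1/2,1]$ into equal intervals indexed by $\Theta_-$. Let $\theta(z)$
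be the index of the interval containing $z$. Given $Z=z$, draw $(X_1,X_2)$ from
$C_z:=C^{\theta(z)}$. Then (M) holds, the joint density is at most $K$, and
$\tau(\cdot)$ has the announced form.

\medskip

Given $Z\in A$, the law of $\theta(Z)$ has a density at most $M:=(N+1)/p_A$ with
respect to $\mu$. The law of two independent copies has a density at most $M^2$ with
respect to $\mu\otimes\mu$. By \eqref{eq:mix}, \eqref{eq:mgf} and
Lemma~\ref{lem:change} with $\sigma^2=N\Delta^2/2$,
\begin{equation}\label{eq:key}
\tau_A^2\le2N\Delta^2\log M=\frac{5832\,\eps^2}{N}\log\frac{N+1}{p_A}.
\end{equation}
If $[0,1]$ is instead cut into equal intervals indexed by $\Theta_+$ only, then
$\tau(z)=\eps$ for all $z$. Inequality \eqref{eq:key} follows in the same way, with
$\mu_+$ in place of $\mu$.

\paragraph{Step 6: the choice of $L$.}
Take the smallest $L\ge2$ such that $\delta^2N\ge5832\log((N+1)/\nu)$. By
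\eqref{eq:key}, $|\tau_A|\le\delta\eps$ whenever $p_A\ge\nu$. Since
$\log(1/\nu)\ge1$, the condition holds as soon as $N/\log(1/\nu)$ exceeds a constant
depending on $\delta$. Increasing $L$ by one multiplies $N$ by at most $6$. Hence
$N\lesssim\log(1/\nu)$, with a constant depending on $\delta$. On the other hand,
$9^L\ge N\ge\log(1/\nu)$, so $L\ge\log\log(1/\nu)/\log9$. We conclude that
$\eps=2L^2/(27N)\ge\gamma_\delta\,r(1/\nu)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $L\ge0$ and $K:=2^L$. We attach to each copula a code of $LK$ bits, such that two
copulas with the same code are at uniform distance at most $(2L+1)/K$. This is a
version for copulas of the upper bound of \cite{WY}, and we include a proof for
completeness.

\medskip

Let $(U,V)\sim C$, and let $S$ be a dyadic interval of length $|S|\ge1/K$. The
function $F_S(v):=\Pb(U\in S,V\le v)$ is continuous and nondecreasing, from $0$ to
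$|S|$. For $t\in[0,|S|]$, choose $v$ with $F_S(v)=t$ and set
\begin{equation*}
H_S(u,t):=\Pb(U\in S,\ U\le u,\ V\le v).
\end{equation*}
This does not depend on the choice of $v$, and it is nondecreasing and $1$-Lipschitz
in $t$. We have $H_{[0,1]}=C$. If $u$ is not interior to $S$, then $H_S(u,t)$ equals
$0$ or $t$, whatever the copula.

\medskip

When $|S|\ge2/K$, let $S_0$ and $S_1$ be the left and right halves of $S$, and set
$g_S(t):=F_{S_0}(v)$, with $v$ as above. Then $g_S$ is nondecreasing and
$1$-Lipschitz, $g_S(0)=0$, and
\begin{equation}\label{eq:rec}
H_S(u,t)=H_{S_0}\big(u,g_S(t)\big)+H_{S_1}\big(u,t-g_S(t)\big).
\end{equation}
The code of $C$ lists the integers $\lfloor Kg_S(i/K)\rfloor$, $1\le i\le K|S|$, for
all $S$ with $|S|\ge2/K$. For each $S$, their increments are $0$ or $1$. So each of
the $L$ possible lengths of $S$ costs $K$ bits.

\medskip

Let $C$ and $C'$ have the same code. On $[i/K,(i+1)/K]$, both $g_S$ and $g'_S$ take
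their values in one interval of length $2/K$. Thus $\|g_S-g_S'\|_\infty\le2/K$. The
right side of \eqref{eq:rec} is $1$-Lipschitz in the value $g_S(t)$, as the sum of a
nondecreasing and a nonincreasing $1$-Lipschitz function. Moreover, $u$ is interior
to at most one of $S_0$ and $S_1$. With $d_S:=\|H_S-H'_S\|_\infty$, we obtain
\begin{equation*}
d_S\le2/K+\max(d_{S_0},d_{S_1}).
\end{equation*}
Since $d_S\le1/K$ when $|S|=1/K$, it follows that $\|C-C'\|_\infty\le(2L+1)/K$.

\medskip

Now partition $\Rb^q$ according to the code of $C_z$. The cells are Borel sets,
because $g_S(t)$ is the supremum of $\min\{F_{S_0}(v),t-F_{S_1}(v)\}$ over the
rational numbers $v\in[0,1]$. If $A$ and $z$ lie in the same cell, averaging over $A$
gives $\|C_A-C_z\|_\infty\le(2L+1)2^{-L}$. Take the largest $L$ with
$L2^L\le\log_2m$. Then $L\le\log_2\log_2m$ and $2^{-L}\le2(L+1)/\log_2m$, so
$(2L+1)2^{-L}\lesssim r(m)$. Conclude with \eqref{eq:lip}. \qed

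\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

\paragraph{Lower bound.}
Let $F$ and $F'$ be infinitely differentiable with compact support in $(0,1)^2$, and
with mixed derivatives $\partial_1\partial_2$ bounded by $1$ in absolute value. Then
$\Pi+F$ and $\Pi+F'$ are copulas. Integration by parts gives
\begin{equation}\label{eq:perturb}
Q(\Pi+F,\Pi+F')=4\int F+4\int F'-4\int\partial_1F\,\partial_2F' .
\end{equation}
Take a nonzero infinitely differentiable function $\chi$, with compact support in
$(0,1)^2$ and $\chi(u,v)=\chi(v,u)$. Set $f(u,v):=\chi(u,v)\sin(\omega(u-v))$. Then
$\int f=0$ by antisymmetry, and
\begin{equation*}
\kappa_0:=-4\int\partial_1f\,\partial_2f=4\omega^2\int\chi^2\cos^2(\omega(u-v))\,du\,dv+O(\omega)
\end{equation*}
is positive for large $\omega$. Fix such an $\omega$.

\medskip

Cut the unit square into $N=k^2$ equal squares, indexed by
$i\in\{0,\dots,k-1\}^2$, and set
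\begin{equation*}
f_i(u,v):=a\,k^{-s-2}f(ku-i_1,kv-i_2),\qquad
C^\theta:=\Pi+\sum_i\theta_if_i,\qquad\theta\in\{-1,1\}^N.
\end{equation*}
The $f_i$ have disjoint supports. For a small $a>0$ that depends only on $s$ and $B$,
every $C^\theta$ is a copula whose density satisfies the bounds defining $\Pc_s$. By
\eqref{eq:perturb}, $Q(C^\theta,C^{\theta'})=\kappa\langle\theta,\theta'\rangle$, with
$\kappa:=a^2\kappa_0N^{-s-2}$.

\medskip

Let $Z$ be uniform on $[0,1]$, let $\theta(Z)$ be the signs given by its first $N$
binary digits, and set $C_z:=C^{\theta(z)}$. Then $\tau(z)=\eps:=\kappa N$. By
\eqref{eq:mix} and \eqref{eq:level1}, $0\le\tau_A\le2\kappa\log(1/p_A)$. Given
$\nu\le1/3$, choose the smallest $k$ with $N\ge4\log(1/\nu)$. We get
\begin{equation}\label{eq:smoothlower}
\tau(z)=\eps\asymp\big(\log(1/\nu)\big)^{-1-s},\qquad|\tau_A|\le\eps/2\ \text{ whenever }p_A\ge\nu .
\end{equation}
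With $\nu=m^{-2}$, this yields $e_m(P)\ge(1-1/m)\,\eps/2$.

\paragraph{Upper bound.}
Let $\ell_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $c_{jl}$ be
the coefficients of a copula density $c$ in the basis $\ell_j(u)\ell_l(v)$. The
coefficients with $j=0$ or $l=0$ are the same for all copulas. For $j\ge1$,
\begin{equation*}
\int_0^u\ell_j=\frac{\ell_{j+1}(u)}{2\sqrt{(2j+1)(2j+3)}}-\frac{\ell_{j-1}(u)}{2\sqrt{(2j-1)(2j+1)}} .
\end{equation*}
Thus, for $j,j'\ge1$, the coefficient $J_{jj'}$ of $\ell_{j'}$ in $\int_0^u\ell_j$
vanishes unless $|j-j'|=1$, and $|J_{jj'}|\le1/(4\sqrt{jj'})$. For two copulas with
square integrable densities, put $h_{jl}:=c_{jl}-c'_{jl}$. Then
\begin{equation}\label{eq:legendre}
|D(C,C')|=4\,\Big|\sum_{j,l,j',l'\ge1}J_{jj'}J_{ll'}\,h_{jl}\,h_{j'l'}\Big|
\le\sum_{j,l\ge1}\frac{h_{jl}^2}{jl}.
\end{equation}
Here we used $2|xy|\le x^2+y^2$, and the fact that each $(j,l)$ is paired with at most
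four $(j',l')$.

\medskip

We now cover the admissible densities for the norm on the right of
\eqref{eq:legendre}. Implicit constants depend on $s$ and $B$. By Jackson's theorem
\cite[Chapter 5]{Timan}, an admissible density is within $O(k^{-s})$, uniformly on the
square, of a polynomial of degree less than $k$ in each variable, for every $k\ge1$.
For integers $a,b\ge0$, consider the block
\begin{equation*}
v_{ab}:=\big(c_{jl}/\sqrt{jl}\,\big)_{2^a\le j<2^{a+1},\ 2^b\le l<2^{b+1}},
\qquad w:=a+b,\quad t:=|a-b|.
\end{equation*}
It has dimension $2^w$. Taking $k=2^{\max(a,b)}$ gives
$|v_{ab}|_2^2\lesssim2^{-(1+s)w-st}$. Each pair $(w,t)$ corresponds to at most two
blocks.

\medskip

Fix $W\ge0$ and set $W_t:=W-st/(2+2s)$. When $w\le W_t$, cover the ball just found for
$v_{ab}$ by balls whose radius is smaller by the factor $R:=2^{(1+s/2)(W_t-w)}$. By
the usual volume bound, $(3R)^{2^w}$ balls suffice. Classify the densities according
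to the first ball that contains $v_{ab}$, in each such block. The logarithm of the
number of classes is
\begin{equation*}
\lesssim\sum_{t\ge0}\ \sum_{0\le w\le W_t}2^w(1+W_t-w)\lesssim\sum_{t\ge0}2^{W_t}\lesssim2^W .
\end{equation*}
For two densities of the same class and for every block, whether $w\le W_t$ or not,
\begin{equation*}
|v_{ab}-v'_{ab}|_2^2\lesssim2^{-(1+s)W_t-st-|w-W_t|}=2^{-(1+s)W}\,2^{-st/2}\,2^{-|w-W_t|}.
\end{equation*}
Summing over the blocks in \eqref{eq:legendre} gives $|D(C,C')|\lesssim2^{-(1+s)W}$
within a class.

\medskip

For large $m$, choose $2^W\asymp\log m$ such that there are at most $\sqrt m$ classes.
Cut $[-1,1]$ into $\lfloor\sqrt m\rfloor$ equal intervals. Partition $\Rb^q$ according
to the class of $c_z$ and to the interval that contains $\tau(z)$. This is a Borel
partition into at most $m$ cells. By \eqref{eq:mix}, the error on each cell is at most
$2/\lfloor\sqrt m\rfloor+O((\log m)^{-1-s})$. The remaining values of $m$ only affect
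the constant, since $e_m\le2$. \qed

\subsection{Proof of Theorem~\ref{thm:lipschitz}}\label{app:lipschitz}

\paragraph{Upper bound.}
Let $k:=\lfloor m^{1/(q+1)}\rfloor$, and cut $[0,1]^q$ into $k^q$ equal cubes. For $z$
and $z'$ in the same cube, $\|C_z-C_{z'}\|_\infty\le\int|c_z-c_{z'}|\le B/k$. Hence
$|D(C_z,C_{z'})|\le4B^2/k^2$ and $|\tau(z)-\tau(z')|\le8B/k$. Cut each cube into at
most $k$ Borel sets on which $\tau(\cdot)$ varies by at most $8B/k^2$. There are at
most $m$ cells, and by \eqref{eq:mix} the error on each of them is at most
$(8B+2B^2)/k^2$.

\paragraph{Lower bound.}
Choose $2q-1$ disjoint squares of equal size in $(0,1)^2$. On the first one, place a
function $g(u,v)=\phi(u)\psi(v)$, where $\phi$ and $\psi$ are nonzero, nonnegative,
infinitely differentiable and compactly supported. Then $\beta:=8\int g>0$ and
$\int\partial_1g\,\partial_2g=0$. On the other squares, place translates
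$f_i,\tilde f_i$, $2\le i\le q$, of one rescaled copy of the function $f$ of
Appendix~\ref{app:smooth}. They have integral zero and a common value $\kappa>0$ of
$-4\int\partial_1f_i\,\partial_2f_i$. Let $Z$ be uniform on $[0,1]^q$ and
\begin{equation*}
C_z:=\Pi+(1+z_1)\,g+\sum_{i=2}^q\big(f_i\cos z_i+\tilde f_i\sin z_i\big).
\end{equation*}
With small enough amplitudes, $c_z\ge1/2$ and the law belongs to $\Lc_q$. By
\eqref{eq:perturb},
\begin{equation*}
Q(C_z,C_{z'})=\beta\Big(1+\frac{z_1+z_1'}2\Big)+\kappa\sum_{i=2}^q\cos(z_i-z_i'),
\qquad\tau(z)=\beta(1+z_1)+\kappa(q-1).
\end{equation*}

For an event $A$, set $e(A):=\Eb_A|\tau(Z)-\tau_A|$. The triangle inequality gives
$e(A)\ge(\beta/2)\,\Eb_A|Z_1-Z_1'|$. Since $1-\cos x\ge x^2/3$ on $[-1,1]$, we also
have
\begin{equation*}
e(A)\ge\Eb_A\tau(Z)-\tau_A\ge\frac\kappa3\sum_{i=2}^q\Eb_A(Z_i-Z_i')^2 .
\end{equation*}
So $e(A)\gtrsim\Eb_A\,d(Z,Z')$, where
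$d(z,z'):=|z_1-z'_1|+\sum_{i\ge2}(z_i-z_i')^2$. For every $z$, the set
$\{z':d(z,z')\le t\}$ has volume at most $2^qt^{(q+1)/2}$. Choose $t$ such that this
bound equals $p_A/2$. Then $d(Z,Z')>t$ with probability at least $1/2$ under $\Eb_A$,
and
\begin{equation}\label{eq:cell}
e(A)\gtrsim p_A^{2/(q+1)} .
\end{equation}
By convexity, $\sum_Ap_A^{1+2/(q+1)}\ge m^{-2/(q+1)}$ for every partition into at most
$m$ cells. \qed

\subsection{Proof of Corollary~\ref{cor:gap}}

Part (ii) follows from Theorem~\ref{thm:lower}. For (i), apply
Theorem~\ref{thm:upper} with $m:=\lfloor1/(4\nu)\rfloor\ge3$. The set
$\{z:\tau(z)\ge t+\eps\}$ meets some cell in an event $A$ with $p_A\ge1/(4m)\ge\nu$,
and $\tau_A\ge t+\eps-\Gamma r(m)$. Likewise, $\tau_{A'}\le t-\eps+\Gamma r(m)$ for
some event $A'$ with $p_{A'}\ge\nu$. The difference is at least $\eps$ when
$\eps\ge2\Gamma r(m)$, and $r(m)\asymp r(1/\nu)$. \qed

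\subsection{Proof of Proposition~\ref{prop:risk}}

Let $N_A$ be the number of observations whose covariates lie in $A$. Given
$N_A=k\ge2$, $\hat\tau_A$ is a U-statistic of order two, with a kernel bounded by $1$,
computed on $k$ independent draws from $C_A$. Its mean is $\tau_A$. By \cite{Hoeffding},
its variance lies between $4\zeta_A/k$ and $2/k$, where $\zeta_A$ is the variance of
the first projection
\begin{equation*}
h_A(U,V):=4C_A(U,V)-2U-2V+1,\qquad(U,V)\sim C_A .
\end{equation*}

\paragraph{Upper bounds.}
Including the cases $N_A\le1$, we have
$\Eb(\hat\tau_A-\tau_A)^2\le\Eb[3/(N_A+1)]\le3/(np_A)$. For a partition into at most
$m$ cells, the Cauchy--Schwarz inequality gives
$\sum_Ap_A\,\Eb|\hat\tau_A-\tau_A|\le\sqrt{3m/n}$. Hence
\begin{equation*}
R_n(\Pc)\le e_m(\Pc)+\sqrt{3m/n}.
\end{equation*}
Take $m=\lfloor\sqrt n\rfloor$ for $\Pc_{\rm all}$ and $\Pc_s$, and
$m=\lfloor n^{(q+1)/(q+5)}\rfloor$ for $\Lc_q$.

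\paragraph{Lower bounds for $\Pc_{\rm all}$ and $\Pc_s$.}
Let $\nu=n^{-2}$. Use the law of Theorem~\ref{thm:lower} with $\delta=1/2$, or that of
\eqref{eq:smoothlower}. In both cases, $|\tau(z)|=\eps$ for all $z$. If $p_A\ge\nu$,
then $|\Eb\hat\tau_A|=\Pb(N_A\ge2)\,|\tau_A|\le\eps/2$. If $p_A<\nu$, then
$|\Eb\hat\tau_A|\le np_A\le1/n$, which is at most $\eps/2$ for large $n$. By Jensen's
inequality, the risk of every partition is at least $\eps/2$.

\paragraph{Lower bound for $\Lc_q$.}
Use the law of Appendix~\ref{app:lipschitz}. Since $0\le C_A(u,v)\le u$, we have
$h_A\ge1/2$ on $[0,1/8]^2$ and $h_A\le-1/2$ on $[0,1/8]\times[7/8,1]$. The density of
$C_A$ is at least $1/2$, so $\zeta_A\ge1/256$.

\medskip

Condition on $N_A=k\ge2$, and set $Y:=\hat\tau_A-\tau_A$. Then $\Eb Y^2\gtrsim1/k$.
Changing one observation changes $Y$ by at most $4/k$, so \eqref{eq:mcd} gives
$\Eb Y^4\lesssim k^{-2}$. By H\"older's inequality,
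\begin{equation*}
\Eb|Y|\ge(\Eb Y^2)^{3/2}(\Eb Y^4)^{-1/2}\gtrsim k^{-1/2}.
\end{equation*}
Since $\Eb|Y-t|\ge\Eb|Y|/2$ for every real $t$, the mean error on the cell $A$ is
$\gtrsim k^{-1/2}$. By Jensen's inequality and \eqref{eq:cell}, it is also
$\gtrsim p_A^{2/(q+1)}$. When $N_A\le1$, the error is $\tau(Z)\ge\beta$. Averaging over
$N_A$, and using the convexity of $x\mapsto(1+x)^{-1/2}$, we obtain
\begin{equation*}
\Eb\big[\,|\hat\tau_A-\tau(Z)|\ \big|\ Z\in A\big]\gtrsim p_A^{2/(q+1)}+(1+np_A)^{-1/2}.
\end{equation*}
If $p_A\ge n^{-(q+1)/(q+5)}$, the first term is at least $n^{-2/(q+5)}$. Otherwise, the
second one is at least $n^{-2/(q+5)}/\sqrt2$. Averaging over the cells ends the
proof. \qed

\end{document}
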